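# Recognizing Correct Structured Reactive Programs beyond Regular Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed set of Boolean variables and a fixed delay bound, the structured reactive programs that satisfy an $\omega$-regular specification form a regular tree language. We ask whether the converse holds: if a tree automaton can tell from the text of a program whether it satisfies a specification, can that specification be replaced by a regular one?

In general it cannot. For every non-empty finite set of variables and every delay bound $k\ge1$, we construct a specification whose correct programs form a regular tree language, although no monadic second-order property of computation trees describes correctness, even among programs with one variable and one loop. For safety specifications, the converse does hold. The construction also shows that the Janin–Walukiewicz theorem, which is true over the class of all finite transition systems, fails over the finite planar ones and over those of tree-width at most $d$, for every $d\ge2$.

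## 1 Introduction

Automata can be applied to a reactive program in two ways. They can read its behavior, which is an infinite object, or its text, which is a finite tree. Madhusudan [8] based a synthesis procedure on a translation from the first kind of automaton to the second: over a fixed set of Boolean variables, the structured programs satisfying an $\omega$-regular specification form a regular tree language. Brütsch [3, 4] obtained this language directly from a deterministic bottom-up automaton and allowed a bounded delay between input and output.

Once this tree automaton is available, synthesis is an emptiness test, and it no longer matters that the specification was regular. It is therefore natural to ask whether other specifications admit such an automaton, or whether the translation can be reversed.

A fair version of this question has to admit branching time. Suppose we require infinitely many outputs 1 whenever the input sequence contains every finite word. For a finite-state program, this just says that an output 1 always remains reachable, which is a property of the computation tree. So we ask: *if the correct programs for a specification form a regular tree language, is correctness definable in monadic second-order logic (MSO) on computation trees?*

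Earlier results suggest a positive answer. Janin and Walukiewicz [7] showed that every bisimulation-invariant MSO property of transition systems is definable in the modal $\mu$-calculus. The same holds when invariance and definability are both restricted to finite lassos (a result of Dawar and Janin, see [1]), or to finite systems of bounded Cantor–Bendixson rank (Blumensath and Wolf [1]). Colcombet, Doumane and Kuperberg [5] proved it for the class of all finite systems. On the negative side, Bojańczyk and Klin [2] found a non-regular language of infinite trees that is recognized by a sort-wise finite algebra, but it contains no unfolding of a finite system. None of these results settles our question. Programs over a fixed set of variables have bounded tree-width, and a property can be invariant among such systems without being invariant among all finite ones.

In this paper, we answer the question negatively for every non-empty finite set of variables and every delay bound $k\ge1$. The specification depends on these parameters. We attach a checksum to each input/output history and require that the state of the program determine this checksum. A tree automaton can verify this requirement. It appears to depend on the implementation, because any program can be made to compute the checksum on the side. We prove that, with the given variables, it depends on the behavior alone. A zero-one law for periodic trees then shows that MSO cannot express it.

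The argument only uses that the transition systems exclude a fixed minor. Hence the theorem of [5] fails for planar systems and for every tree-width bound of at least two. Finally, we show that the translation can be reversed for safety specifications. Our counterexample is a countable union of such specifications.

## 2 Programs, Specifications and Transition Systems

Let $\mathbb B=\{0,1\}$, and let $B$ be a non-empty finite set of Boolean variables. As in [3], *programs* over $B$ are built from assignments and the statements `input v` and `output v` by sequential composition, `if`-`then`-`else` and `while`. We identify a program with its syntax tree. For the equivalence of MSO and automata on finite and infinite trees, see [9].

The semantics of a program is its *IOI machine*. A state consists of an occurrence of a subprogram, a flag "entry" or "exit", and a valuation of $B$. Atomic statements lead from entry states to exit states. A composite statement contributes internal transitions among its own states and those of its immediate subprograms, following the usual control flow. Every state, except the exit states of the whole program, has either two input transitions (one per input bit) or a single output or internal transition.

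*Initial computations* start at the entry of the program with all variables 0. A *history* is the sequence of input and output actions of an initial computation. A program is *reactive* if every finite initial computation extends to one with infinitely many inputs and outputs. It is *$k$-bounded* if in every finite history the numbers of inputs and outputs differ by at most $k$. We write $\mathrm{Prog}(B,k)$ for the set of reactive $k$-bounded programs over $B$. (In [3] the bound is also imposed on non-initial computations. Theorem 1 holds under either convention, as noted at the end of Section 4.)

A program $p\in\mathrm{Prog}(B,k)$ answers each input $\alpha\in\mathbb B^\omega$ with one output $\beta\in\mathbb B^\omega$. The set of these pairs is its *behavior* $\langle\!\langle p\rangle\!\rangle$. A *specification* is an arbitrary set $R\subseteq(\mathbb B\times\mathbb B)^\omega$, and its set of *correct programs* is
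$$\mathrm{Cor}_{B,k}(R)=\{p\in\mathrm{Prog}(B,k)\mid \langle\!\langle p\rangle\!\rangle\subseteq R\}.$$

A *transition system* is a finite directed graph with an initial state and with edge labels from $\mathbb B\times\mathbb B$. Parallel edges with different labels are allowed. Its *traces* are the label sequences of paths from the initial state. Minors and tree-width refer to the underlying undirected graph. A *bottom component* is a strongly connected component that no edge leaves.

To turn $p\in\mathrm{Prog}(B,k)$ into a transition system, we equip its IOI machine with a queue of capacity $2k$ that initially contains $0^k$. An output transition appends its bit to the queue. An input transition reading $a$ removes the first bit $b$ of the queue and is labeled $(a,b)$. All other transitions are unlabeled. The queue never overflows or underflows, because $p$ is $k$-bounded. Because $p$ is reactive, the unlabeled transitions lead from each reachable state to a unique state with input transitions. We obtain $\mathcal S(p)$ by contracting all unlabeled transitions in the reachable part. Each state of $\mathcal S(p)$ has exactly one outgoing edge per input bit, and the infinite traces are the pairs $(\alpha,0^k\beta)$ with $(\alpha,\beta)\in\langle\!\langle p\rangle\!\rangle$.

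We need two routine facts. For the tree-width of structured programs, compare [4, 10].

**Lemma 1.**

(a) *For $p\in\mathrm{Prog}(B,k)$, the system $\mathcal S(p)$ has no $K_t$ minor, where $t=2^{|B|+2k+4}$.*

(b) *For every MSO sentence $\varphi$, the set $\{p\in\mathrm{Prog}(B,k)\mid\mathcal S(p)\models\varphi\}$ is a regular tree language.*

*Proof.* (a) For each subprogram, form a bag from those states of the machine with queue that belong to it or to its immediate subprograms. This is a tree decomposition whose bags have size at most $3\cdot2\cdot2^{|B|}\cdot2^{2k+1}<t$. So this machine has no $K_t$ minor, and neither has its minor $\mathcal S(p)$.

(b) A state of the machine with queue is a node of the program tree together with an element of a fixed finite set. The transitions are MSO-definable in the tree, since the value of an expression under a given valuation is. A program is in $\mathrm{Prog}(B,k)$ iff no overflow or underflow is reachable and an input transition can be reached from every reachable state. These conditions are MSO-definable, and so are the states and edges of $\mathcal S(p)$. Thus the set in question is an MSO-definable set of finite trees. ∎

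## 3 A Specification with a Regular Set of Correct Programs

Call a program *simple* if it has the form `while true do` $p'$ with $p'$ loop-free, uses one variable, and alternates strictly between input and output, beginning with input. Its *computation tree* has the node set $\mathbb B^*$. The edge from $\xi$ to $\xi a$ is labeled $(a,b)$, where $b$ is the bit written after reading $\xi a$. Every $\omega$-regular specification, and every formula of CTL\* or the $\mu$-calculus, can be expressed in MSO on computation trees. Our main result is the following.

**Theorem 1.** *Let $B$ be a non-empty finite set of Boolean variables and let $k\ge1$. There is a specification $R$ such that*

1. *$\mathrm{Cor}_{B,k}(R)$ is a regular tree language, and*
2. *there is no MSO sentence that holds in the computation tree of a simple program exactly if that program satisfies $R$.*

*In particular, $\mathrm{Cor}_{B,k}(R)\ne\mathrm{Cor}_{B,k}(R')$ for every $\omega$-regular specification $R'$.*

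In this section we construct $R$ and prove the first claim. The second is proved in Section 4.

### The checksum

Fix $t\ge4$ and $k\ge1$, and let
$$w(n)=\binom{n+t-2}{t-2}(t-3)(2n+1).$$
Choose $\ell\ge2$ and a prime $q$ with $2^{\ell-1}<q<2^\ell$ such that, for $r=k+2\ell+1$,
$$q-1>32\,(2r+3)\,w(2r)\,w(4r).\tag{1}$$
This is possible by Bertrand's postulate, since the right-hand side is polynomial in $\ell$. Let $g$ generate the multiplicative group of the field $\mathbb F_q$.

We divide words over $\mathbb B\times\mathbb B$ into *rounds* of $r$ letters. The position of a letter within its round, counted from 0, is its *phase*. A letter $(a,b)$ in phase $i$ acts on $\mathbb F_q$ by
$$z\mapsto\begin{cases}z+b\,2^j&\text{if } i=k+1+j\text{ with }0\le j<\ell,\\ g^{a2^j}z&\text{if } i=k+1+\ell+j\text{ with }0\le j<\ell,\\ z&\text{if } i\le k.\end{cases}$$
All these maps are affine bijections. The *checksum* of a finite word is the result of applying its letters, in order, to 0. A whole round acts by
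$$z\mapsto g^x(z+y),$$
where $y$ is encoded in binary by the output bits in phases $k+1,\dots,k+\ell$, and $x$ is encoded by the last $\ell$ input bits.

A transition system is *well-formed* if every reachable state has an outgoing edge for each input bit, and the output sequence of every infinite trace lies in $(0^k\,1\,\mathbb B^\ell\,0^\ell)^\omega$. In such a sequence the factor $0^\ell1$ occurs infinitely often, and it ends only in phase $k$. Hence any infinite path from a reachable state determines, modulo $r$, the lengths of the paths from the initial state to that state. So each reachable state has a unique phase, and bisimilar reachable states of well-formed systems have the same phase.

A system *stores the checksum* if it is well-formed and all traces leading to the same state $s$ have the same checksum. We denote this value by $\lambda(s)$. The property is expressed by an MSO sentence $\varphi_{\mathrm{st}}$. The sentence guesses a phase and a value for each reachable state, with $(0,0)$ at the initial state. It then checks that both inputs are enabled, and that each edge respects the output format, advances the phase and updates the value correctly.

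### Storing the checksum depends only on the behavior

We use the following bound on weak coloring numbers, due to van den Heuvel, Ossona de Mendez, Quiroz, Rabinovich and Siebertz [6, Theorem 1.4].

> Let $t\ge4$ and $n\ge1$. Every finite graph without a $K_t$ minor has a linear order on its vertices with the following property. For each vertex $v$, there are at most $w(n)$ vertices $c$ such that some path of length at most $n$ from $v$ to $c$ has $c$ as its least vertex.

It implies that a large family of short walks must have a bottleneck. In a *walk*, consecutive vertices are adjacent or equal.

**Lemma 2.** *Let $U$ be a non-empty set of vertices in a finite graph without a $K_t$ minor, and let $I$ be a non-empty finite set. For all $v\in U$ and $x\in I$, let $\varrho(v,x)$ be a walk of at most $n$ steps from $v$ to a vertex $v\cdot x\in U$. Then there are $v\in U$, $x'\in I$ and a vertex $c$ such that $c$ lies on $\varrho(v\cdot x,x')$ for at least $|I|/(4w(2n))$ indices $x\in I$.*

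*Proof.* Take the order provided above for length $2n$. For $v\in U$, let $m(v)$ be a median of the family $(\min\varrho(v,x))_{x\in I}$. Thus at least half of its members are $\ge m(v)$, and at least half are $\le m(v)$. Choose $v$ with $m(v)$ maximal. Then at least $|I|^2/4$ pairs $(x,x')$ satisfy
$$\min\varrho(v\cdot x,x')\le m(v\cdot x)\le m(v)\le\min\varrho(v,x).$$
For such a pair, $c=\min\varrho(v\cdot x,x')$ is the least vertex on the concatenation of the two walks. This concatenation starts at $v$ and has at most $2n$ steps, so there are at most $w(2n)$ possibilities for $c$. Hence some value of $(c,x')$ occurs for at least $|I|/(4w(2n))$ indices $x$. ∎

The next lemma is the core of the construction. We apply Lemma 2 twice. The first application yields many paths with common endpoints that multiply the checksum by different factors. If bisimilar states could carry different checksums, copies of these paths would spread out so widely that the second application fails.

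**Lemma 3.** *Let $\mathcal S$ and $\mathcal S'$ be systems without a $K_t$ minor that store the checksum. If a reachable state $s$ of $\mathcal S$ is bisimilar to a reachable state $s'$ of $\mathcal S'$, then $\lambda(s)=\lambda(s')$.*

*Proof.* Let $G$ be the disjoint union of the reachable parts of the two systems. It has no $K_t$ minor. Write $[v]$ for the bisimilarity class of a state $v$ in $G$. Suppose that $\lambda(s)\ne\lambda(s')$.

*Step 1: Paths with common endpoints.* Take a bottom component that is reachable from $s$. For each of its states $v$ of phase 0 and each $x\in\{0,\dots,q-2\}$, choose a path of $r$ steps from $v$ whose last $\ell$ input bits encode $x$. It ends at a state of phase 0 in the same component.

By Lemma 2, there are a state $u$ of phase 0, an index $x'$ and a state $c$ with the following property: for at least $(q-1)/(4w(2r))$ indices $x$, following the chosen paths for $x$ and then $x'$ from $u$ visits $c$ in the second round. The phase of $c$ allows at most two positions in that round. So the position is the same for all $x$ in a set $I$ with
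$$|I|\ge\frac{q-1}{8w(2r)}.\tag{2}$$
For $x\in I$, let $\pi_x$ be the path from $u$ to $c$ obtained by stopping at this position. It has at most $2r$ steps. Its label acts by an affine map $F_x$ with slope $\kappa g^x$, where $\kappa\ne0$ depends only on $x'$ and the position. Since $F_x(\lambda(u))=\lambda(c)$, we have
$$F_x(z)=\lambda(c)+\kappa g^x\,(z-\lambda(u)).\tag{3}$$
In particular, $x\mapsto F_x(z)$ is injective on $I$ whenever $z\ne\lambda(u)$.

*Step 2: Contracting the way back.* The states $c$ and $u$ lie in the same bottom component. Choose a shortest path
$$[c]=C_0\xrightarrow{e_1}C_1\xrightarrow{e_2}\cdots\xrightarrow{e_d}C_d=[u]$$
in the bisimulation quotient of $G$. Its classes are pairwise distinct. Let $E$ be the bijection by which $e_1\cdots e_d$ acts, starting in the phase of $c$.

For each $i<d$ and each state in $C_i$, select one edge labeled $e_{i+1}$ from this state into $C_{i+1}$. The selected edges form disjoint trees, each containing exactly one state of $[u]$, its root. Contracting each tree into its root gives a minor $H$ of $G$. We note:

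$(\ast)$ Bisimilar states with the same image in $H$ have the same value of $\lambda$.

Indeed, if two such states are distinct, they lie in the same class $C_i$ and in the same tree. The word $e_{i+1}\cdots e_d$ acts bijectively and maps both of their values to the value of the root.

*Step 3: The contradiction.* Let
$$U=\{v\in[u]\mid\lambda(v)\ne\lambda(u)\},$$
regarded as a set of vertices of $H$. This set is non-empty: a path from $s$ to $u$ is matched by a path with the same label from $s'$ into $[u]$, and the label maps the distinct values $\lambda(s)$ and $\lambda(s')$ to distinct values.

For $v\in U$ and $x\in I$, choose a *copy* of $\pi_x$ starting at $v$, that is, a path with the same label through the same sequence of classes. It ends in $C_0$. Its image in $H$ is therefore a walk of at most $2r$ steps from $v$ to a state of $[u]$ with value $E(F_x(\lambda(v)))$.

Call a pair $(z,x)$ *exceptional* if $E(F_x(z))=\lambda(u)$. If $(\lambda(v),x)$ is not exceptional, let $\varrho(v,x)$ be the walk just described. Otherwise let $\varrho(v,x)$ be the trivial walk at $v$. In both cases the endpoint $v\cdot x$ lies in $U$. By Lemma 2, (2) and (1), there are $v\in U$, $x''\in I$ and a vertex $c'$ of $H$ such that $c'$ lies on $\varrho(v\cdot x,x'')$ for more than $2r+3$ indices $x$.

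Now consider
$$Z=\{\lambda(v')\mid v'\in U\text{ and }c'\text{ lies on }\varrho(v',x'')\}.$$
At most one value $z$ makes $(z,x'')$ exceptional. For any other value $\lambda(v')\in Z$, the vertex $c'$ is the image of the $j$-th state on the copy of $\pi_{x''}$ from $v'$, for some $j\in\{0,\dots,2r\}$. For fixed $j$, the class of this state is fixed, so its value is fixed by $(\ast)$. This determines $\lambda(v')$, because the first $j$ letters of $\pi_{x''}$ act bijectively. Hence $|Z|\le2r+2$.

On the other hand, $x\mapsto E(F_x(\lambda(v)))$ is injective by (3). So $(\lambda(v),x)$ is exceptional for at most one $x$, and the remaining indices give pairwise distinct values $\lambda(v\cdot x)$. Thus $\lambda(v\cdot x)\in Z$ holds for at most $2r+3$ indices $x$, a contradiction. ∎

**Corollary 4.** *If a system without a $K_t$ minor stores the checksum, then so does every system bisimilar to it.*

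*Proof.* Well-formedness is invariant under bisimulation. Two traces that lead to the same state of the second system lead to bisimilar states of the first. By Lemma 3, applied to two copies of the first system, they have the same checksum. ∎

### The specification

Let $t$ be as in Lemma 1, and define
$$P=\{p\in\mathrm{Prog}(B,k)\mid\mathcal S(p)\text{ stores the checksum}\},\qquad R=\bigcup_{p\in P}\langle\!\langle p\rangle\!\rangle .$$
The set $P$ is regular by Lemma 1(b). The first claim of Theorem 1 therefore follows from the next lemma.

**Lemma 5.** $\mathrm{Cor}_{B,k}(R)=P$.

*Proof.* Clearly $P\subseteq\mathrm{Cor}_{B,k}(R)$. Let $p\in\mathrm{Cor}_{B,k}(R)$. Each infinite trace of $\mathcal S(p)$ is a trace of a well-formed system, so $\mathcal S(p)$ is well-formed. Suppose that the input words $\xi_1$ and $\xi_2$ lead $\mathcal S(p)$ to the same state. We must show that the two traces have the same checksum.

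Let $\gamma\in\mathbb B^\omega$ contain every finite word as a factor. For $i=1,2$, choose $p_i\in P$ with the same output as $p$ on $\xi_i\gamma$, and let $s_i$ be the state of $\mathcal S(p_i)$ after $\xi_i$. Then $\gamma$ produces the same output from $s_1$ as from $s_2$.

Consider the product of $\mathcal S(p_1)$ and $\mathcal S(p_2)$, driven by a common input. There is a single input word that, from every state of the product, enters a bottom component and traverses all of its edges. It is obtained by treating the states one after another, each time extending the word constructed so far. This word occurs in $\gamma$. So the run from $(s_1,s_2)$ on $\gamma$ traverses all edges of a bottom component, and the two outputs agree on each of them. This component is therefore a bisimulation.

Let $\gamma'$ be a prefix of $\gamma$ that leads into it. By Lemma 3, the traces of $\mathcal S(p)$ on $\xi_1\gamma'$ and $\xi_2\gamma'$ have the same checksum. Their last $|\gamma'|$ letters agree and are read in the same phases. Since these letters act bijectively, the checksums already agree after $\xi_1$ and $\xi_2$. ∎

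## 4 Undefinability on Computation Trees

We now describe behaviors round by round. A *round tree* is an infinite tree in which every node has a label $y\in\{0,\dots,2^\ell-1\}$ and one child for each input word in $\mathbb B^r$. A *block* is a finite tree whose inner nodes are of this kind and whose leaves are unlabeled. We require at least one inner node.

A block $T'$ *extends* $T$ if it results from $T$ by replacing some leaves, possibly none, by blocks. We write $T\cdot U$ for the result of replacing every leaf of $T$ by $U$, and $T^\omega$ for the round tree $T\cdot T\cdot T\cdots$.

The following zero-one law combines the usual composition of automaton types with a density argument of the kind familiar from Baire category.

**Lemma 6.** *For every MSO sentence $\psi$ on round trees there is a block $T_0$ such that $\psi$ has the same truth value in all trees $T^\omega$ where $T$ extends $T_0$.*

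*Proof.* Let $\mathcal A$ be a nondeterministic parity tree automaton equivalent to $\psi$. The *profile* of a run on a block is the pair $(s,M)$, where $s$ is the state at the root and $M$ contains, for each leaf, the pair consisting of the highest priority on the path to this leaf and the state at this leaf. The *type* of a block is the set of profiles of its runs. There are finitely many types, and they have two properties.

(i) If each leaf of a block $X$ is replaced by a block, the type of the result depends only on $X$ and on the types inserted at its leaves.

(ii) If a round tree can be cut into blocks that all have type $\tau$, then its acceptance by $\mathcal A$ depends only on $\tau$.

Property (i) follows directly from the definition. For (ii), consider the following parity game, started in the initial state of $\mathcal A$. In state $s$, the first player picks a profile $(s,M)\in\tau$. The second player picks a pair from $M$, which supplies a priority and the next state. A winning strategy for the first player yields an accepting run, block by block. Conversely, an accepting run yields a winning strategy: play the profile of the run on the current block, and move on to a leaf that realizes the opponent's choice. The game depends only on $\tau$, which proves (ii).

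For a block $U$, let $\Theta(U)$ be the set of types of its extensions. Choose $U$ such that this set is minimal under inclusion, and let $\Theta(U)=\{\tau_1,\dots,\tau_m\}$. By minimality, every extension of $U$ has an extension of each type $\tau_i$.

Put $V_0=U$. For $i=1,\dots,m$, choose an extension $W_i$ of $V_{i-1}$ of type $\tau_i$, and put $V_i=W_i\cdot U$. Let $T_0=V_m$, and let $T$ extend $T_0$. By (ii), it suffices to cut $T^\omega$ into blocks of type $\tau_1$.

The tree $T^\omega$ consists of copies of $T$, each of which has all the blocks $W_i$ as initial parts. Call a node *good* if it is the root of $T^\omega$ or a leaf of some $W_i$ in one of these copies. Let $v$ be a good node, and let $X$ be the subtree of its copy of $T$ that is rooted at $v$. Since $T$ extends $U$ and each $W_i\cdot U$, the block $X$ extends $U$.

Consequently $X\cdot U$ has an extension of type $\tau_1$. This extension consists of $X$ with an extension of $U$ attached at each leaf. Each attached block has some type $\tau_i$, and we replace it by $W_i$. By (i), the resulting block still has type $\tau_1$. A new copy of $T$ starts at each leaf of $X$, so this block is an initial part of $T^\omega$ at $v$, and all of its leaves are good. Repeating this step from the root cuts $T^\omega$ into blocks of type $\tau_1$. ∎

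*Proof of Theorem 1.* It remains to prove the second claim. Write $\bar y$ for the $\ell$-bit encoding of $y$. Each block $T$ gives rise to a transition system and a program.

- To obtain the system $\mathcal L(T)$, replace each inner node with label $y$ by a complete binary tree of depth $r$ that branches on the input and produces the output $0^k1\bar y0^\ell$. Then identify all leaves with the root, which is the initial state.
- The simple program $p_T$ is a loop whose body follows $T$ by nested conditionals. At a node with label $y$, it answers the next $r$ inputs with the bits of $1\bar y0^{\ell+k}$. One variable suffices: read into it, branch on it, and in either branch overwrite it with the next output bit and write it.

The systems $\mathcal S(p_T)$ and $\mathcal L(T)$ are deterministic and have the same traces, so they are bisimilar. Deleting the root of $\mathcal L(T)$ leaves a forest, so $\mathcal L(T)$ has no $K_t$ minor. By Lemma 5 and Corollary 4, $p_T$ satisfies $R$ iff $\mathcal L(T)$ stores the checksum. This in turn holds iff every trace from the root to a leaf of $T$ has checksum 0.

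Suppose that an MSO sentence defines correctness on the computation trees of simple programs. The computation tree of $p_T$ results from $T^\omega$ by replacing each node by a fixed finite tree that depends only on its label. It is thus MSO-interpretable in a fixed number of copies of $T^\omega$, uniformly in $T$. We obtain an MSO sentence $\psi$ such that, for all blocks $T$,
$$T^\omega\models\psi\iff\mathcal L(T)\text{ stores the checksum}.\tag{4}$$

Take $T_0$ from Lemma 6. Form $T^+$ by replacing each leaf of $T_0$, reached with checksum $z$, by a single inner node with a label $y\equiv-z\pmod q$. Such a label exists because $q<2^\ell$. Form $T^-$ in the same way with $y\equiv1-z$. All leaves of $T^+$ have checksum 0, while the leaves of $T^-$ have checksums of the form $g^x\ne0$. By (4), $\psi$ holds in $(T^+)^\omega$ and fails in $(T^-)^\omega$. Both blocks extend $T_0$, which contradicts Lemma 6. ∎

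If the delay bound is imposed on all computations, as in [3], the admissible programs form a regular subset of $\mathrm{Prog}(B,k)$ by [3, Theorem 1]. This subset contains every $p_T$, so Theorem 1 remains true.

## 5 Bisimulation-Invariant MSO on Systems with an Excluded Minor

An MSO sentence is *bisimulation-invariant over* a class of transition systems if it does not distinguish bisimilar members of the class. Over the class of all finite systems, each such sentence is equivalent to a formula of the $\mu$-calculus [5]. Our construction shows that this can fail once a minor is excluded. An *apex-forest* is a graph that becomes a forest after deleting one vertex.

**Theorem 2.** *Let $\mathcal C$ be a class of finite graphs that excludes some minor and contains all apex-forests. Over the transition systems whose underlying graph is in $\mathcal C$, there is a bisimulation-invariant MSO sentence that is not equivalent to any formula of the modal $\mu$-calculus. In particular, this holds for planar graphs and, for each $d\ge2$, for graphs of tree-width at most $d$.*

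*Proof.* Choose $t\ge4$ such that no graph in $\mathcal C$ has a $K_t$ minor, and define the checksum for this $t$ and $k=1$. By Corollary 4, $\varphi_{\mathrm{st}}$ is bisimulation-invariant over the class.

The class contains all systems $\mathcal L(T)$. A $\mu$-calculus formula equivalent to $\varphi_{\mathrm{st}}$ on these systems could be evaluated on their unfoldings and translated into MSO. The unfolding of $\mathcal L(T)$ again results from $T^\omega$ by replacing each node by a fixed finite tree. We would thus obtain a sentence $\psi$ satisfying (4), which was shown to be impossible. ∎

This is consistent with [5]. The product of any well-formed system with a register for the checksum stores the checksum and is bisimilar to the original system. So $\varphi_{\mathrm{st}}$ is not invariant over all finite systems.

## 6 Safety Specifications

A specification $R$ is a *safety specification* if it is topologically closed: whenever every finite prefix of a sequence extends to a member of $R$, the sequence itself is in $R$. For such specifications, a Myhill–Nerode argument reverses the translation of [3, 8]. Here we use the definition of $k$-boundedness from Section 2.

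**Theorem 3.** *Let $R$ be a safety specification such that $\mathrm{Cor}_{B,k}(R)$ is a regular tree language. Then there is an $\omega$-regular specification $R'\subseteq R$ with $\mathrm{Cor}_{B,k}(R')=\mathrm{Cor}_{B,k}(R)$.*

*Proof.* Let $Q=\mathrm{Cor}_{B,k}(R)$, and let $H$ be the set of finite histories of programs in $Q$. Let $\Omega$ be the set of infinite action sequences that respect the delay bound and whose input/output pair lies in $R$. This set is closed, and $Q$ consists of the reactive programs whose infinite histories all lie in $\Omega$. For $h\in H$, let $Q_h$ be the set of reactive programs over $B$ whose infinite histories $\eta$ all satisfy $h\eta\in\Omega$. We use these sets to show that $H$ is regular.

If $h$ is a finite history of a reactive program $p$, there is a reactive program $p/h$ over $B$ that behaves as $p$ does after $h$. It assigns the current values to the variables and then executes the remaining code: the rest of the innermost loop body, that loop itself, and so on outwards.

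Given $h\in H$, choose $p\in Q$ with history $h$. We construct a program context $C_h[\,\cdot\,]$ that performs the actions of $h$ in order. After each input, it branches on whether the expected bit was read. If not, it continues with $p/h'$, where $h'$ is the history that actually occurred. On completing $h$, it resets all variables to 0 and enters the hole. All histories that deviate from $h$ are histories of $p$. Hence, for every program $p'$,
$$C_h[p']\in Q\iff p'\in Q_h .$$
Since $Q$ is regular, there are only finitely many different sets $Q_h$.

Moreover, $hh'\in H$ iff $h'$ is a history of a program in $Q_h$. Indeed, if $p'\in Q_h$ has history $h'$, then $C_h[p']\in Q$ has history $hh'$. Conversely, if $p''\in Q$ has history $hh'$, then $p''/h\in Q_h$ has history $h'$. So the prefix-closed language $H$ has finitely many residuals and is regular.

Let $\Omega'$ be the $\omega$-regular set of infinite sequences all of whose finite prefixes lie in $H$. Every word in $H$ extends to a member of the closed set $\Omega$, so $\Omega'\subseteq\Omega$. Let $R'\subseteq R$ be the set of input/output pairs of the sequences in $\Omega'$. It is $\omega$-regular, because an automaton with a bounded buffer can guess the interleaving of inputs and outputs. Every program in $Q$ satisfies $R'$, and therefore $\mathrm{Cor}_{B,k}(R')=Q$. ∎

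The behavior of each program in $\mathrm{Prog}(B,k)$ is a safety specification. The specification of Theorem 1 thus shows that Theorem 3 does not extend to countable unions of safety specifications.

## 7 Conclusion

For fixed variables and a fixed delay bound $k\ge1$, tree automata on program text can verify strictly more properties of behaviors than regular specifications can express, in linear or in branching time. The difference already appears among programs with one variable and one loop, while for safety specifications there is none. The same construction refutes the Janin–Walukiewicz theorem over every class of finite graphs that excludes a minor and contains the apex-forests.

Our checksum grows with the number of variables, and with sufficiently many further variables any program could compute it. We leave open whether a single specification can have a regular set of correct programs for every set of variables and still be undefinable in MSO on simple programs.
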